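# Nonlinear Weighted Graphs with Cycles and the Cost of Removing Feedback from ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit (equilibrium) networks are believed to need fewer parameters than feedforward networks. The known size separations either limit the depth of the feedforward competitor or charge it for the bit length of its weights. We prove separations that allow any depth and arbitrary real weights. Our tool is the symbol of the adjacency matrix of a network, whose resolvent is polynomial in the weights for an acyclic graph and rational for a graph with cycles. First, replacing an implicit ReLU network with $m$ neurons by a feedforward network of depth $L$ can multiply the number of trainable parameters by order $m/\log L$, and we prove a matching upper bound. In particular, a function computed with $O(n)$ edges and feedback can require $\Omega(n^2/\log n)$ edges without feedback. Second, the gap is exponential for input convex networks. There is an implicit one with $n$ neurons whose smallest feedforward convex approximation with error $\varepsilon$ has size $\min\{2^n,\log(1/\varepsilon)\}$, up to factors polynomial in $n$.

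## 1 Introduction

A basic question about neural architectures is what a network gains when its graph may contain cycles. Deep equilibrium models [2] and implicit models [6] define their output by a fixed point equation, and in experiments they often match much larger feedforward networks. Liu et al. [13] ask whether this reflects an expressive advantage. They answer in terms of the regularity of the represented maps, which leaves the question of size open: *can removing the cycles from a ReLU network cost more than a constant factor, if the feedforward network may have any depth and any real weights?*

Two lines of work come close. Wu et al. [18] separate equilibrium models of width $m$ from feedforward networks of depth $O(m^\alpha)$ with $\alpha<1$. Counting linear pieces cannot lift the restriction on depth: $m$ neurons give at most $2^m$ pieces with or without cycles, and deep feedforward networks attain $2^{\Omega(m)}$. The second line compares networks with linear programs. Black et al. [5, Proposition 11.1] construct small rational linear programs whose value needs exponentially many bits to encode as a ReLU network. As noted in [19, Section 8], this does not bound the number of gates when real constants are allowed. For input convex networks [1], exponential lower bounds were proved by Hertrich and Loho [9] through extension complexity, and by Hertrich and Stargalla [10] for the Birkhoff and directed spanning tree polytopes. These two works do not compare convex networks with and without feedback.

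In this paper we answer the question affirmatively. We start from the representation of Li, Luo and Ma [12]. They write a feedforward network as a fixed point of its adjacency matrix, and replace the nonlinear entries by a scalar to obtain a linear *symbol*. They use the nilpotency of the symbol to compute a path norm. We use it to bound degrees. The slopes of a feedforward network are polynomials of bounded degree in its weights, whereas a single feedback node creates exponentially many different denominators. Comparing the two gives a lower bound on the number of parameters (Theorem 1), which is optimal up to a constant (Theorem 2). To our knowledge, it is the first superlinear separation that allows any depth and any real weights.

We then study input convex networks. The same denominators show that one convex gate can account for only polynomially many linear pieces of our example. Up to polynomial factors, a feedforward convex network can therefore do no better than to list all $2^n$ pieces or to unroll the fixed point iteration (Theorem 3).

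Section 2 collects the models and the cited tools. Section 3 extends the adjacency matrix representation to graphs with cycles and introduces the example. Section 4 states the results, Section 5 proves and applies them, and Section 6 concludes.

## 2 Preliminaries

We write $\sigma(t)=\max\{t,0\}$ and $[n]=\{1,\dots,n\}$. Logarithms are to base 2. For $v\in\mathbb R^n$ and $T\subseteq[n]$, let $v(T)=\sum_{i\in T}v_i$, and let $\mathbf 1_T$ be the indicator vector of $T$. For a function on $\mathbb R^d$, $\|\cdot\|_\infty$ is the supremum norm on $[-1,1]^d$. All implied constants are absolute.

### 2.1 Feedforward and Implicit Neural Networks

**1. Implicit network [2, 6].**
$$z=\sigma(Uz+Vx+\mathbf b),\qquad f(x)=c^{\mathsf T}z+e^{\mathsf T}x+c_0,\qquad z\in\mathbb R^m. \tag{1}$$

**2. Feedforward network.** This is (1) with $U$ strictly lower triangular. It includes fully connected, residual and densely connected networks.

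**3. Input convex network (ICNN) [1].** This is (1) with $U\ge0$ and $c\ge0$ entrywise. It can be implicit or feedforward.

**4. Convex circuit.** This is an acyclic circuit whose leaves are arbitrary affine functions of the input. Each gate computes $\max\{g',g''\}$ or $\alpha g'+\beta g''$ from earlier nodes $g',g''$, with real constants $\alpha,\beta\ge0$. The *size* is the number of gates, and the *height* is the largest number of gates on a path. Every node computes a convex function. A feedforward ICNN with $m$ ReLU or two-way maxout neurons is a convex circuit of size $O(m^2)$.

### 2.2 Generic Points and Cited Tools

A vector or matrix is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every point is generic. We use four standard results.

**(F1)** [16, Proposition 2.2.2]. Suppose that a continuous $f:\mathbb R^d\to\mathbb R$ agrees at each point with one of finitely many affine functions $\ell_i$. Then $f=\max_j\min_{i\in I_j}\ell_i$ for finitely many index sets $I_j$.

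**(F2)** [15]. A nonzero polynomial of degree $\delta$ vanishes at a uniformly random point of $S^N$ with probability at most $\delta/|S|$, for every finite $S\subset\mathbb R$.

**(F3)** [3, Theorem 14.16]. Consider a prenex formula over the reals with at most three quantifier blocks, $N$ variables and $N$ polynomials of degree at most two. It is equivalent to a quantifier-free formula in which the number of polynomials and their degrees are at most $2^{N^{O(1)}}$.

**(F4)** [11, Chapter VIII, §5]. A derivation of a field of characteristic zero extends to every finitely generated extension field.

## 3 Nonlinear Weighted Graphs with Cycles and Their Symbols

### 3.1 Adjacency Matrix and Symbol

We follow [12] with three changes: cycles are allowed, edges may share a parameter, and the symbol has a separate scalar for each nonlinear edge.

**Definition 1 (Architecture and network).** An *architecture* is a finite directed graph with $d$ input nodes, which have no incoming edges, and one output node. Its edges are partitioned as $E=E_{\rm fix}\sqcup E_{\rm para}\sqcup E_{\rm non}$.

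- A fixed edge multiplies by a given rational number.
- A trainable edge multiplies by one of $P$ parameters $\theta_1,\dots,\theta_P$.
- A nonlinear edge, also called a *neuron*, applies $\sigma$.

A *network* is an architecture together with $\theta\in\mathbb R^P$ and a real bias at each non-input node. Biases are not counted in $P$. We write $W=|E|$ and $m=|E_{\rm non}|$. The architecture is *feedforward* if it is acyclic. In that case its *depth* $L$ is the largest number of trainable edges on a directed path.

**Definition 2 (Adjacency matrix and symbol).** Entry $(i,j)$ of $A(\theta,\sigma)$ is the sum of the operations on the edges from $j$ to $i$. The node values and the output are defined by
$$z=z_0(x)+A(\theta,\sigma)z,\qquad f(x)=\mathbf 1_{\rm out}^{\mathsf T}z, \tag{2}$$
where $z_0(x)$ holds $x$ at the input nodes and the biases elsewhere. For $\xi\in\{0,1\}^m$, the *symbol* $A(\theta,\xi)$ is the real matrix obtained by replacing each nonlinear edge $e$ with multiplication by $\xi_e$.

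**Definition 3 (Contractive network).** Let $|A|$ be the matrix obtained by taking the absolute value of every edge weight and setting all $\xi_e=1$. The network is *contractive* if $|A|$ has spectral radius less than one.

This is the well-posedness condition of [6]. Every feedforward network satisfies it.

### 3.2 Several Properties of the Symbol

**Proposition 1.** *For a contractive network the following hold.*

1. *(Fixed point) Equation (2) has a unique solution, and $f$ is continuous.*
2. *(Linear pieces) Every matrix $I-A(\theta,\xi)$ is invertible. At each $x$, the function $f$ agrees with one of the $2^m$ affine functions*
$$\ell_\xi(x)=\mathbf 1_{\rm out}^{\mathsf T}\big(I-A(\theta,\xi)\big)^{-1}z_0(x).$$
3. *(Without cycles) If the network is feedforward of depth $L$, each coefficient $\partial\ell_\xi/\partial x_i$ is a polynomial in $\mathbb Q[\theta_1,\dots,\theta_P]$ of degree at most $L$. The polynomial depends only on the architecture, $\xi$ and $i$.*
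4. *(With cycles) If each trainable edge has its own parameter, each such coefficient has the form $R(\theta)/\Delta_\xi(\theta)$, where $\Delta_\xi=\det(I-A(\theta,\xi))$. Both $R$ and $\Delta_\xi$ are rational polynomials of degree at most one in each parameter.*

The proof is in Appendix A.

### 3.3 Examples

**Example 1 (One feedback node).** Let $1\le k\le n$ and $p\in(0,\frac1{4nk}]^{k\times n}$, with rows $p_1,\dots,p_k$. For $(x,u)\in\mathbb R^n\times\mathbb R^k$, let $h_p(x,u)$ be the solution $t$ of
$$t=\max_{j\in[k]}\Big(u_j+\sum_{i=1}^np_{ji}\max\{x_i,t\}\Big). \tag{3}$$
It is computed by the bias-free network
$$v_i=x_i+\sigma(t-x_i),\qquad g_j=u_j+\sum_ip_{ji}v_i,$$
$$G_1=g_1,\qquad G_j=g_j+\sigma(G_{j-1}-g_j),\qquad t=G_k.$$
This network has $nk$ trainable edges, $n+k-1$ neurons and $O(nk)$ edges in total. Every cycle passes through $t$. The absolute weights of the walks that leave $t$ and return to it for the first time sum to at most $2\sum_{j,i}p_{ji}\le\frac12$. Hence $\sum_s|A|^s$ converges, and the network is contractive.

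Fix $j\in[k]$ and $T\subseteq[n]$. Put $x_i=-\frac12$ for $i\in T$ and $x_i=\frac12$ otherwise. Put $u_j=-\frac12p_j([n]\setminus T)$ and $u_{j'}=-\frac12$ for $j'\ne j$. Then $t=0$ solves (3), and each maximum is attained by exactly one argument. By continuity there is a ball $B_{j,T}\subset[-1,1]^{n+k}$ on which
$$h_p(x,u)=\frac{u_j+\sum_{i\notin T}p_{ji}x_i}{1-p_j(T)}. \tag{4}$$

**Example 2 (An implicit ICNN).** For $k=1$ we regard $p$ as a vector in $\mathbb R^n$, and (3) becomes
$$t=u+\sum_{i=1}^np_i\max\{x_i,t\}. \tag{5}$$
This is the Bellman equation of the job search problem [14]. With $z_i=\sigma(t-x_i)$ we have $t=u+p^{\mathsf T}x+p^{\mathsf T}z$. Thus $h_p$ has the form (1) with $U=\mathbf 1p^{\mathsf T}\ge0$ and $c=p\ge0$, so it is an implicit ICNN with $n$ neurons.

For every $T$, equation (5) gives $t\ge u+\sum_{i\notin T}p_ix_i+p(T)t$, with equality for $T=\{i:x_i<t\}$. Therefore
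$$h_p(x,u)=\max_{T\subseteq[n]}\frac{u+\sum_{i\notin T}p_ix_i}{1-p(T)}. \tag{6}$$

## 4 Main Results

### 4.1 Setup

A feedforward architecture *realizes* $h$ if $\inf\|f-h\|_\infty=0$, where the infimum is over all real parameters and biases. This includes exact representation, and also limits in which the weights diverge.

We say that $p$ is *drawn with $b$ bits* if its entries are independent and uniform on $\{1/Q,2/Q,\dots,2^b/Q\}$, where $Q=4nk2^b$. Throughout, $n\ge9$ and $1\le k\le n$.

### 4.2 Main Theorems

**Theorem 1 (Lower bound for all feedforward networks).**

*(i) Let $p$ be generic. Every feedforward architecture with $P$ parameters and depth $L$ that realizes $h_p$ satisfies*
$$P\,\log(1+Lnk)\ \ge\ \frac{kn(n-1)}2. \tag{7}$$
*In particular, its number of edges satisfies*
$$W\ \ge\ \frac{kn(n-1)}{12\log n}. \tag{8}$$

*(ii) There is an absolute constant $C$ with the following property. If $p$ is drawn with $b\ge n^C$ bits, then with probability at least $1-2^{-n}$ every feedforward architecture that realizes $h_p$ satisfies (8).*

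Inequality (7) places no limit on the width, on the number of fixed edges, or on weight sharing.

**Theorem 2 (Matching upper bound).** *Let $f$ be computed by a bias-free contractive network with $q$ trainable edges and $m$ neurons. For every integer $r\ge1$, there is a bias-free feedforward network that computes $f$ on all of $\mathbb R^d$ with*
$$P=1+q\Big\lceil\frac{m+1}r\Big\rceil\qquad\text{and}\qquad L\le2^rP.$$

Biases are covered by treating them as trainable edges from a constant input.

**Theorem 3 (Exponential separation for convex networks).** *There is an absolute constant $C$ with the following property. Let $k=1$ and draw $p$ with $6n^2$ bits. With probability at least $1-2^{-n}$, every convex circuit $f$ of size at most $2^n/(16n^4)$ and height $D$ satisfies*
$$\|f-h_p\|_\infty\ \ge\ 2^{-Cn^3(D+1)}. \tag{9}$$
*Consequently, for $0\le\varepsilon\le\frac12$, the least size $s(\varepsilon)$ of a convex circuit with error at most $\varepsilon$ satisfies*
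$$\min\Big\{\frac{2^n}{16n^4},\ \frac{\log(1/\varepsilon)}{Cn^3}-1\Big\}\ \le\ s(\varepsilon)\ \le\ \min\big\{2^n,\ 2n\lceil\log(1/\varepsilon)\rceil\big\}, \tag{10}$$
*where $\log(1/0)=\infty$.*

**Remark 1.** These separations concern exact representation and high accuracy. For our examples this is unavoidable, because $O(\log(1/\varepsilon))$ steps of the fixed point iteration reach error $\varepsilon$. Also, Theorem 2 uses exponentially many fixed edges. It shows that (7) is sharp, but it does not show that (8) is.

## 5 Proof of Theorems and Applications

### 5.1 Lower Bound on the Number of Parameters

We measure a set of slopes by the dimension over $\mathbb Q$ of the span of their products. Shoup and Smolensky [17] introduced this measure for linear circuits. Here it is applied to the slopes of exponentially many different pieces of one function.

Call a family $\mathcal T=(T_{jr})_{j\in[k],\,r\in[n]}$ *triangular* if $r\in T_{jr}\subseteq[r]$ for all $j$ and $r$. There are $2^{kn(n-1)/2}$ triangular families.

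**Lemma 1.** *For generic $p$, the numbers*
$$\pi_{\mathcal T}=\prod_{j\in[k]}\prod_{r\in[n]}\frac1{1-p_j(T_{jr})},\qquad\mathcal T\text{ triangular},$$
*are linearly independent over $\mathbb Q$.*

*Proof.* Order the entries of $p$ row by row. Let $F_{jr}$ be the field generated over $\mathbb Q$ by the entries before $p_{jr}$. For $r\in T\subseteq[r]$,
$$\frac1{1-p_j(T)}=\frac1{c_T-p_{jr}},\qquad c_T=1-p_j(T\setminus\{r\})\in F_{jr}.$$
The $c_T$ are distinct, and $p_{jr}$ is transcendental over $F_{jr}$. By uniqueness of partial fractions, these $2^{r-1}$ elements of $F_{jr}(p_{jr})$ are linearly independent over $F_{jr}$.

If elements $a_i$ of a field $F\subset\mathbb R$ are independent over $\mathbb Q$, and reals $b_l$ are independent over $F$, then the products $a_ib_l$ are independent over $\mathbb Q$. Applying this once for each pair $(j,r)$, in order, proves the lemma. ∎

*Proof of Theorem 1(i).* Let $f_\nu$ be networks with the given architecture, parameters $\theta^\nu$ and errors $\varepsilon_\nu\to0$.

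Fix $(j,T)$. By Proposition 1(2), for each $\nu$ there is a pattern $\xi$ such that $f_\nu=\ell_\xi$ on a subset of $B_{j,T}$ of relative volume at least $2^{-m}$. The function $\ell_\xi-h_p$ is affine on $B_{j,T}$, and its absolute value on this subset is at most $\varepsilon_\nu$. If its gradient has Euclidean length $\gamma_\nu>0$, the subset lies in a slab of width $2\varepsilon_\nu/\gamma_\nu$. The volume bound keeps this width away from zero. Hence the gradient tends to zero.

Pass to a subsequence along which the pattern is constant for every $(j,T)$. By Proposition 1(3) and (4), the coefficients of $u_j$ are polynomials $S_{j,T}\in\mathbb Q[\theta_1,\dots,\theta_P]$ of degree at most $L$ with
$$S_{j,T}(\theta^\nu)\longrightarrow\frac1{1-p_j(T)}.$$
For triangular $\mathcal T$, put $S_{\mathcal T}=\prod_{j,r}S_{j,T_{jr}}$, so that $S_{\mathcal T}(\theta^\nu)\to\pi_{\mathcal T}$. A rational linear relation among the polynomials $S_{\mathcal T}$ would pass to the limit. By Lemma 1 they are therefore linearly independent. They have degree at most $Lnk$, so they lie in a space of dimension at most $(1+Lnk)^P$. This proves (7).

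For (8), discard unused parameters, so that $P\le W$ and $L\le W$. If $W>n^3$ there is nothing to prove. Otherwise $\log(1+Lnk)\le\log(1+n^5)\le6\log n$, and (7) gives (8). ∎

The passage from generic to short rational weights is in the spirit of Heintz and Schnorr [8].

*Proof of Theorem 1(ii).* An architecture that violates (8) has fewer than $n^3$ edges. We may give every linear edge its own parameter, since this only enlarges the set of functions computed. We may also delete isolated hidden nodes. Only $2^{n^{O(1)}}$ architectures remain.

For one of them, let $\mathcal B$ be the set of $p\in(0,\frac1{4nk}]^{k\times n}$ for which it realizes $h_p$. Within this box, $\mathcal B$ is defined by
$$\forall\varepsilon\ \ \exists(\theta,\text{biases})\ \ \forall(x,u,z,t):\quad\big[\varepsilon>0,\ (x,u)\in[-1,1]^{n+k},\ (2),\ (3)\big]\Rightarrow|z_{\rm out}-t|\le\varepsilon.$$
Name each value of $\sigma$ or $\max$ by an additional variable in the last block. The formula then has $n^{O(1)}$ variables and polynomials, all of degree at most two. By (F3), $\mathcal B$ is described by the signs of $2^{n^{O(1)}}$ nonzero polynomials of degree $2^{n^{O(1)}}$.

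By part (i), $\mathcal B$ contains no generic point, so it has empty interior. Every point of $\mathcal B$ is thus a zero of one of these polynomials, since otherwise all the signs would be constant near it. The product of all the polynomials, over all the architectures, is nonzero and has degree $2^{n^{O(1)}}$. Now apply (F2). ∎

### 5.2 Upper Bound on the Number of Parameters

*Proof of Theorem 2.* Let $\theta_1,\dots,\theta_q$ be the weights of the trainable edges, and put
$$\Delta=\prod_{\xi\in\{0,1\}^m}\Delta_\xi(\theta)\ne0.$$
By Proposition 1(4), each coefficient of each linear function $\ell_\xi$ equals $\Delta^{-1}R\prod_{\xi'\ne\xi}\Delta_{\xi'}$. This is $\Delta^{-1}$ times a rational polynomial of degree at most $2^m$ in each $\theta_e$.

Take as new parameters the $P$ numbers
$$\Delta^{-1}\qquad\text{and}\qquad\theta_e^{\,2^{rs}},\quad e\in[q],\quad0\le s<\lceil(m+1)/r\rceil.$$
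Write the exponents of a monomial in base $2^r$. This expresses $\Delta^{-1}$ times the monomial as a product of at most $1+(2^r-1)(P-1)\le2^rP$ new parameters. Compute this product by a path of trainable edges from the relevant input, followed by one fixed edge for the rational coefficient. Summing these paths gives every $\ell_\xi$ at depth at most $2^rP$.

By Proposition 1(1), Proposition 1(2) and (F1), $f$ is a maximum of minima of the $\ell_\xi$. Finally, $\max\{a,a'\}=a+\sigma(a'-a)$ and $\min\{a,a'\}=a-\sigma(a-a')$ use no trainable edges. ∎

### 5.3 Convex Circuits

In this subsection $k=1$, so $p\in(0,\frac1{4n}]^n$ and $\frac34\le1-p(T)\le1$. For $w=(w_0,\bar w)\in\mathbb R\times\mathbb R^n$, define
$$y_w(T)=\frac{w_0+\bar w(T)}{1-p(T)},\qquad T\subseteq[n].$$
A *triple* is an ordered list $(T,T',T'')$ of three distinct subsets of $[n]$.

We will attach a function $y_w$ to every node of a convex circuit. It is constant at the leaves, while for $h_p$ it takes $2^n$ different values. The next lemma says that $y_w$ can take at most $n$ values three or more times. This limits the progress that one gate can make.

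**Lemma 2.** *Let $p$ be generic and $w\in\mathbb R^{n+1}$. There are at most $n$ numbers $y$ such that $y_w$ equals $y$ on all three sets of some triple.*

*Proof.* By (F4), the derivations $\partial_i=\partial/\partial p_i$ of $\mathbb Q(p)$ extend to $\mathbb Q(p,w)\subset\mathbb R$. Fix such extensions, and let $J$ be the real $n\times n$ matrix with entries $J_{il}=\partial_i\bar w_l$.

Suppose that $y_w=y$ on $(T,T',T'')$. Then $y\in\mathbb Q(p,w)$, and each of the three sets $S$ satisfies $w_0+\langle\mathbf 1_S,\bar w+yp\rangle=y$. Subtracting these equations gives
$$\langle v,\bar w+yp\rangle=0\qquad\text{for }v=\mathbf 1_T-\mathbf 1_{T'}\text{ and }v=\mathbf 1_T-\mathbf 1_{T''}.$$
These two vectors have integer entries, so applying $\partial_1,\dots,\partial_n$ yields
$$Jv+yv=-\langle v,p\rangle\,(\partial_1y,\dots,\partial_ny)^{\mathsf T}.$$
This identity is linear in $v$, so it holds on the real span of the two vectors. Three distinct vertices of a cube are not collinear. The span is therefore a plane, and it contains some $v\ne0$ with $\langle v,p\rangle=0$. Thus $-y$ is an eigenvalue of $J$, which has at most $n$ eigenvalues. ∎

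We next transfer this to rational $p$. Define the linear forms $\psi_{T,T'}(w)=y_w(T)-y_w(T')$. They satisfy
$$(1-p(T))(1-p(T'))\,\psi_{T,T'}(w)=\langle\phi_{T,T'},w\rangle, \tag{11}$$
where
$$\phi_{T,T'}=(1-p(T'))\,(1,\mathbf 1_T)-(1-p(T))\,(1,\mathbf 1_{T'}).$$
The entries of $\phi_{T,T'}$ are affine in $p$ with integer coefficients, and their absolute values are at most one. Call $p$ *regular* if the following two conditions hold.

- **(R1)** The $2^n$ numbers $p(T)$ are distinct.
- **(R2)** For every list of $n+1$ triples $(T_i,T_i',T_i'')$, there are $j\ne l$ such that $\psi_{T_j,T_l}$ lies in the span of the $2n+2$ forms $\psi_{T_i,T_i'}$ and $\psi_{T_i,T_i''}$.

**Lemma 3.** *A vector $p$ drawn with $6n^2$ bits is regular with probability at least $1-2^{-n}$.*

*Proof.* Fix a list of $n+1$ triples, and first take a generic $p^*$. By Lemma 2, every $w$ in the common kernel of the $2n+2$ forms satisfies $\psi_{T_j,T_l}(w)=0$ for some $j\ne l$. A real vector space is not a finite union of proper subspaces. So one pair $(j,l)$ works on the whole kernel, and $\psi_{T_j,T_l}$ lies in the span.

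Let $\Phi(p)$ be the matrix with the $2n+2$ corresponding rows $\phi$, and let $\rho$ be its rank at $p^*$. After the row $\phi_{T_j,T_l}$ is appended, all minors of order $\rho+1$ vanish at $p^*$. They therefore vanish identically in $p$. Choose a minor of $\Phi$ of order $\rho$ that is nonzero at $p^*$. It has degree at most $n+1$, and (R2) holds for this list wherever it is nonzero.

There are at most $2^{3n(n+1)}$ lists, and (R1) fails on at most $4^n$ hyperplanes. Hence all irregular $p$ are zeros of one nonzero polynomial of degree at most
$$(n+1)2^{3n(n+1)}+4^n\le2^{5n^2}.$$
Now apply (F2). ∎

To allow approximation error, we need a stable form of Lemma 2 that holds at all scales at once. The *spread* of a triple at $w$ is
$$\delta_w(T,T',T'')=\max\{|\psi_{T,T'}(w)|,\ |\psi_{T,T''}(w)|\}.$$

**Lemma 4.** *Let $p\in Q^{-1}\mathbb Z^n$ be regular, with $Q=4n2^{6n^2}$. There is a number $K$, with $1\le K\le2^{O(n^3)}$, such that for every $w$ there is a nonempty set $Y\subset\mathbb R$ with $|Y|\le2n^2$ and*
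$$\operatorname{dist}(y_w(T),Y)\le K\,\delta_w(T,T',T'')\qquad\text{for every triple }(T,T',T'').$$

*Proof.* Let $\Psi$ be the family of all forms $\psi_{T,T'}$, and put $K_0=2(n+1)(n+1)!\,Q^{n+1}$. We claim that if $\psi\in\Psi$ lies in the span of a nonempty subfamily $\Psi'\subseteq\Psi$, then
$$|\psi(w)|\le K_0\max_{\psi'\in\Psi'}|\psi'(w)|. \tag{12}$$
Indeed, the vectors $Q\phi$ are integral, with entries at most $Q$ in absolute value. Choose a basis among those belonging to $\Psi'$, and a nonsingular square submatrix of that basis. By Cramer's rule, the vector belonging to $\psi$ is a combination of at most $n+1$ basis vectors with coefficients at most $(n+1)!\,Q^{n+1}$ in absolute value. The factor on the left of (11) lies in $[\frac9{16},1]$, which gives (12).

*Only a few scales occur.* Sort $\Psi$ by increasing $|\psi(w)|$, and mark each form that is not in the span of its predecessors. At most $n+1$ forms are marked. Let $\Lambda$ consist of $0$ and the absolute values of the marked forms at $w$. Every $\psi\in\Psi$ lies in the span of the marked forms up to its own position. By (12), there is thus $\lambda\in\Lambda$ with
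$$\lambda\le|\psi(w)|\le K_0\lambda. \tag{13}$$

*Each scale needs only $n$ points.* For $\lambda\in\Lambda$, consider the values $y_w(T)$ over all triples $(T,T',T'')$ of spread at most $K_0\lambda$. Let $Y_\lambda$ be a maximal set of such values with pairwise distances greater than $K_0^2\lambda$. By (R2) and (12), among any $n+1$ such values two are within $K_0^2\lambda$ of each other. Hence $|Y_\lambda|\le n$.

Put $Y=\bigcup_{\lambda\in\Lambda}Y_\lambda$, so that $|Y|\le n(n+2)\le2n^2$. For a triple of spread $\delta$, (13) gives $\lambda\in\Lambda$ with $\lambda\le\delta\le K_0\lambda$. By maximality, some point of $Y_\lambda$ is within $K_0^2\lambda\le K_0^2\delta$ of $y_w(T)$. Take $K=K_0^2$. ∎

We now attach a function $y_w$ to each node. Consider the following points $(x,u)$ of $[-1,1]^{n+1}$:
$$a_0=(\mathbf 1,\,1-p([n])),\qquad a_i^+=(e_i,-p_i),\qquad a_i^-=(-e_i,0).$$
For $T\subseteq[n]$, let $V_T$ consist of the $n+2$ points $0$, $a_0$, $a_i^-$ for $i\in T$, and $a_i^+$ for $i\notin T$. Let $\bar a_T$ be their average. For a function $g$, write $\tilde g=g-g(0)$ and define
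$$y_g(T)=\frac{\tilde g(a_0)-\sum_{i\notin T}\tilde g(a_i^+)+\sum_{i\in T}\tilde g(a_i^-)}{1-p(T)},\qquad\Gamma_g(T)=\sum_{v\in V_T}g(v)-(n+2)\,g(\bar a_T).$$
Both are linear in $g$. For convex $g$, Jensen's inequality gives $\Gamma_g\ge0$.

**Lemma 5.**

1. *For every $g$ there is $w$ with $y_g=y_w$.*
2. *If $g$ is affine, then $y_g$ is constant.*
3. *$|y_g(T)|\le2n\sum_{v\in V_T}|g(v)|$.*
4. *$y_{h_p}(T)=1/(1-p(T))$ and $\Gamma_{h_p}(T)=0$.*
5. *If $g\ge g'$ and $g(\bar a_T)=g'(\bar a_T)$, then $|y_g(T)-y_{g'}(T)|\le2n\,(\Gamma_g(T)-\Gamma_{g'}(T))$.*

*Proof.* (1) Take $w_0=\tilde g(a_0)-\sum_i\tilde g(a_i^+)$ and $\bar w_i=\tilde g(a_i^+)+\tilde g(a_i^-)$.

(2) The function $\tilde g$ is linear, and $a_0-\sum_{i\notin T}a_i^++\sum_{i\in T}a_i^-=(0,1-p(T))$. Hence $y_g(T)=\tilde g(0,1)$.

(3) The numerator is a sum of $n+1$ terms $\pm(g(v)-g(0))$, so its absolute value is at most $(n+1)\sum_{v\in V_T}|g(v)|$. The denominator is at least $\frac34$, and $\frac43(n+1)\le2n$.

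(4) Let $(x,u)=ta_0+\sum_{i\in T}\mu_ia_i^-+\sum_{i\notin T}\mu_ia_i^+$ with all $\mu_i\ge0$. Then $\max\{x_i,t\}$ equals $t$ for $i\in T$ and $t+\mu_i$ otherwise. Also $u=t(1-p([n]))-\sum_{i\notin T}p_i\mu_i$. So $t$ solves (5), that is, $h_p(x,u)=t$. Thus $h_p$ equals $1$ at $a_0$, equals $0$ at the other points of $V_T$, and equals $1/(n+2)$ at $\bar a_T$.

(5) We have $\Gamma_g(T)-\Gamma_{g'}(T)=\sum_{v\in V_T}|g(v)-g'(v)|$. Apply (3) to $g-g'$. ∎

The proof now charges a few sets $T$ to each gate, as in bottleneck counting for monotone Boolean circuits [7].

*Proof of Theorem 3.* By Lemma 3 we may assume that $p$ is regular. Let $f$ be a convex circuit of size $s\le2^n/(16n^4)$ and height $D$.

*Step 1: discarding sets.* For a leaf $g$, let $Y_g$ consist of the constant value of $y_g$. For a gate $g$, let $Y_g$ be the set that Lemma 4 assigns to $y_g$, and put
$$Z_g=\begin{cases}\alpha Y_{g'}+\beta Y_{g''}&\text{if }g=\alpha g'+\beta g'',\\ Y_{g'}\cup Y_{g''}&\text{if }g=\max\{g',g''\}.\end{cases}$$
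Then $|Z_g|\le4n^4$. For each gate $g$ and each $\zeta\in Z_g$, discard the two sets $T$, among all $2^n$, whose values $y_g(T)$ are nearest to $\zeta$. Ties are broken arbitrarily. At most $8n^4s\le2^{n-1}$ sets are discarded in total.

*Step 2: the invariant.* Put $M=4nK$. We claim that for every surviving $T$ and every node $g$ of height $D_g$,
$$\operatorname{dist}(y_g(T),Y_g)\le M^{D_g}\,\Gamma_g(T). \tag{14}$$
At a leaf the left side is zero. Let $g$ be a gate whose inputs satisfy (14).

If $g=\alpha g'+\beta g''$, then linearity and $\alpha,\beta\ge0$ give
$$\operatorname{dist}(y_g(T),Z_g)\le M^{D_g-1}\big(\alpha\Gamma_{g'}(T)+\beta\Gamma_{g''}(T)\big)=M^{D_g-1}\Gamma_g(T).$$

If $g=\max\{g',g''\}$, name the inputs so that $g'(\bar a_T)=g(\bar a_T)$. Lemma 5(5) gives $0\le\Gamma_{g'}(T)\le\Gamma_g(T)$ and
$$\operatorname{dist}(y_g(T),Z_g)\le M^{D_g-1}\Gamma_{g'}(T)+2n\big(\Gamma_g(T)-\Gamma_{g'}(T)\big)\le2nM^{D_g-1}\Gamma_g(T).$$

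In both cases some $\zeta\in Z_g$ satisfies $|y_g(T)-\zeta|\le2nM^{D_g-1}\Gamma_g(T)$. Let $T'$ and $T''$ be the two sets discarded for $(g,\zeta)$. They differ from $T$, and their values are at least as close to $\zeta$ as $y_g(T)$ is. So $(T,T',T'')$ is a triple of spread at most $4nM^{D_g-1}\Gamma_g(T)$. Lemma 4 now gives (14).

*Step 3: the output.* Let $\varepsilon=\|f-h_p\|_\infty$. By Lemma 5(3) and 5(4),
$$\Gamma_f(T)\le2(n+2)\varepsilon,\qquad\Big|y_f(T)-\frac1{1-p(T)}\Big|\le2n(n+2)\varepsilon.$$
By (14), for each surviving $T$ the number $1/(1-p(T))$ is within $2(n+1)(n+2)M^D\varepsilon$ of a point of $Y_f$. At least $2^{n-1}>2n^2\ge|Y_f|$ sets survive, so two of them, $T\ne T'$, share such a point. By (R1),
$$\frac1Q\le|p(T)-p(T')|\le\Big|\frac1{1-p(T)}-\frac1{1-p(T')}\Big|\le4(n+1)(n+2)M^D\varepsilon.$$
Since $\log Q=O(n^2)$ and $\log M=O(n^3)$, this proves (9).

*Step 4: the size bounds.* The lower bound in (10) follows from (9) and $D\le s$. For the upper bound, (6) is an exact circuit with $2^n-1$ gates. Alternatively, iterate (5) from $t=0$. Each step uses $2n$ gates and divides the error by at least four. Since $\|h_p\|_\infty\le\frac43$, it suffices to take $\lceil\log(1/\varepsilon)\rceil$ steps. ∎

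### 5.4 Applications to Equilibrium Models, Invertible Networks and Polytopes

**Corollary 1 (The cost of removing feedback).** *Let $p$ be generic.*

1. *For $n^8\le L\le2^n$, the least number of parameters in a feedforward architecture of depth at most $L$ that realizes $h_p$ is $\Theta(kn^2/\log L)$. This is $\Theta(m/\log L)$ times the number of parameters of the implicit network, where $m=n+k-1$ is its number of neurons.*
2. *If a feedforward architecture realizes $h_p$ with at most $c$ times as many parameters as the implicit network, then $1+Lnk\ge2^{(n-1)/(2c)}$.*
3. *For $k=n$, the implicit network has $2n-1$ neurons, while every feedforward architecture that realizes $h_p$ has $\Omega(n^{3/2}/\sqrt{\log n})$ neurons.*

*Proof.* (1) The lower bound is (7). For the upper bound, apply Theorem 2 with $q=nk$, $m+1\le2n$ and $r=\lfloor\frac12\log L\rfloor\le n/2$. Then $P=O(kn^2/\log L)$. Also $P\le1+2n^3\le\sqrt L$, so the depth is at most $2^rP\le L$.

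(2) Put $P\le cnk$ in (7).

(3) Suppose the architecture has $m'$ neurons, and order them topologically. The argument of each neuron is an affine function of the $2n$ inputs and of the earlier neurons, and the output is affine in the inputs and all the neurons. So a single dense architecture with at most $(m'+1)(m'+2n)+m'$ edges computes every function that the given one does. Apply (8). ∎

**Corollary 2 (Inverting one residual block).** *There is an invertible residual block $\mathrm{id}+R$ as in [4], with $O(n)$ edges, one hidden layer and $\operatorname{Lip}(R)\le\frac14$, whose inverse needs $\Omega(n^2/\log n)$ edges as a feedforward ReLU network. Its weights can be rational with polynomially many bits.*

*Proof.* Take $R(x,t)=\big(0,-\sum_ip_i\max\{x_i,t\}\big)$. By (5), the inverse of $\mathrm{id}+R$ is $(x,u)\mapsto(x,h_p(x,u))$. Apply Theorem 1(ii) with $k=1$ to the last coordinate. ∎

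**Corollary 3 (Polytopes with few facets).** *There is a rational $n$-dimensional polytope with $2n$ facets and polynomial encoding length whose support function needs convex circuits of size $\Omega(2^n/n^4)$. A feedforward ICNN for it needs $\Omega(2^{n/2}/n^2)$ neurons.*

*Proof.* Take $p$ as in Theorem 3, and let
$$\Pi=\Big\{(\gamma,y)\in\mathbb R^{n+1}:\ 0\le\gamma_i\le p_iy\ \ (i\in[n]),\quad\sum_i\gamma_i+(1-p([n]))\,y=1\Big\}.$$
This is a bounded section of the cone over the box $\prod_i[0,p_i]$. Its vertices are indexed by $T\subseteq[n]$. They have $y=1/(1-p(T))$, with $\gamma_i=0$ for $i\in T$ and $\gamma_i=p_iy$ otherwise. By (6), the support function of $\Pi$ is $h_p$. Apply (10) with $\varepsilon=0$. ∎

For comparison, the Birkhoff and directed spanning tree polytopes of [10] have only $2^{O(\sqrt d\log d)}$ vertices in dimension $d$. No lower bound for them can be exponential in $d$.

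## 6 Conclusion

The resolvent of the symbol is polynomial in the weights on an acyclic graph and rational on a graph with cycles. We have shown that this difference has a cost in size at every depth and for arbitrary real weights. In trainable parameters, the cost for our examples is a factor $\Theta(m/\log L)$ over the range of Corollary 1, and Theorem 2 gives the corresponding upper bound for every contractive network. For input convex networks the cost of exact representation is exponential, and (10) determines it at every accuracy up to polynomial factors.

For networks with weights of both signs, our bound on the total number of edges is nearly quadratic. We have not proved a superpolynomial bound there. Such a bound for $h_p$ with rational weights of polynomial length would also answer the question of [19, Section 8].

## Appendix A. Properties of the Symbol

*Proof of Proposition 1.*

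1. Let $H(z)=z_0(x)+A(\theta,\sigma)z$. Since $\sigma$ is 1-Lipschitz, $|H(z)-H(z')|\le|A|\,|z-z'|$ entrywise. As $|A|^s\to0$, some power of $H$ is a contraction, so $H$ has a unique fixed point. The solutions $z,z'$ for two inputs $x,x'$ satisfy
$$|z-z'|\le|z_0(x)-z_0(x')|+|A|\,|z-z'|.$$
Since $(I-|A|)^{-1}=\sum_s|A|^s$ is nonnegative, $|z-z'|\le(I-|A|)^{-1}|z_0(x)-z_0(x')|$. Hence $f$ is Lipschitz.

2. The entries of $A(\theta,\xi)$ are bounded in absolute value by those of $|A|$. So $\sum_sA(\theta,\xi)^s$ converges to the inverse of $I-A(\theta,\xi)$. Given the solution $z$ at $x$, set $\xi_e=1$ if the tail of the nonlinear edge $e$ has a positive value, and $\xi_e=0$ otherwise. Then $A(\theta,\sigma)z=A(\theta,\xi)z$, and so $f(x)=\ell_\xi(x)$.

3. On an acyclic graph the symbol is nilpotent, as in [12], so the series in part 2 is finite. The coefficient of $x_i$ is the sum, over all paths from input $i$ to the output, of the product of the edge weights. Each product is a rational number times a monomial of degree at most $L$ in $\theta$.

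4. By Cramer's rule, the coefficient is a cofactor of $I-A(\theta,\xi)$ divided by the determinant. Each parameter occurs in only one entry of this matrix, and it occurs there linearly. Both polynomials therefore have degree at most one in it. ∎
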